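# Concentration for midpoint log-concave counts: the role of the total

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine, up to universal constants, the sub-Gaussian constant of Euclidean Lipschitz functions under every midpoint log-concave distribution on $\mathbb Z^n$. Its square is the sum of two terms: the squared sub-Gaussian constant of linear statistics, and the sub-exponential norm of the total count. Neither independence nor strong log-concavity is assumed. The main step is a lattice version of Prékopa's theorem: after Gaussian smoothing at a scale set by the total count, the distribution is comparable to a log-concave density. This transfers recent dimension-free inequalities from $\mathbb R^n$ to $\mathbb Z^n$. We also obtain an exponential inequality of Kannan–Lovász–Simonovits type, which covers Poisson and log-concave negative binomial counts, and a sharp inequality for strongly log-concave discrete distributions.

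**Keywords:** count data; discrete midpoint convexity; Lipschitz functions; Prékopa–Leindler inequality; sub-Gaussian distributions

**Mathematics Subject Classification:** 60E15, 52A40, 62J12

## 1. Introduction

Many quantities in non-asymptotic statistics are Lipschitz functions of the response vector. Examples include suprema of multiplier processes and prediction errors of regularized estimators. For continuous responses, log-concavity reduces their concentration to that of sums with fixed weights. Regression with count responses calls for a similar reduction on the integer lattice.

For $\alpha\in\{1,2\}$, let $\|\xi\|_{\psi_\alpha}=\inf\{a>0:\mathrm E\exp(|\xi|^\alpha/a^\alpha)\le2\}$. For a random vector $Y\in\mathbb R^n$ with law $\mu$, put

$$\sigma(\mu)=\sup_{\|w\|_2=1}\|w^\top(Y-\mathrm EY)\|_{\psi_2},\qquad v(\mu)=\|\mathrm{Cov}(Y)\|_{\rm op},\qquad L_\alpha(\mu)=\sup_f\|f(Y)-\mathrm Ef(Y)\|_{\psi_\alpha}.$$

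The last supremum is over all $f$ that are 1-Lipschitz for the Euclidean norm. Such a function on a subset of $\mathbb R^n$ always has a 1-Lipschitz extension. The letters $c,C$ denote positive universal constants, and $\asymp$ means equality up to such constants. The continuous reduction is as follows.

**Lemma 1.** *[Concentration for log-concave densities] If $\nu$ has a log-concave density on $\mathbb R^n$, then*

$$\text{(a)}\ \ L_2(\nu)\le C\sigma(\nu),\qquad\qquad\text{(b)}\ \ L_1(\nu)^2\le Cv(\nu).$$

Theorem 1.1 in [19] gives $\mathrm{Ent}_\nu(f^2)\le C\sigma(\nu)^2\int\|\nabla f\|_2^2\,d\nu$. Theorem 1.1 in [4], which builds on work of Song and Zhang, gives the Kannan–Lovász–Simonovits (KLS) inequality $\mathrm{Var}_\nu f\le Cv(\nu)\int\|\nabla f\|_2^2\,d\nu$. Parts (a) and (b) follow by the arguments of Herbst and of Gromov and Milman (Chapters 5 and 3 of [14]). Both [4] and [19] are 2026 preprints, and we indicate which results use them.

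For $x,y\in\mathbb Z^n$, write $m_-=\lfloor(x+y)/2\rfloor$ and $m_+=\lceil(x+y)/2\rceil$, rounding coordinatewise. A function $g:\mathbb Z^n\to[0,\infty)$ is *midpoint log-concave* if

$$g(x)g(y)\le g(m_-)g(m_+),\qquad x,y\in\mathbb Z^n.\tag{1.1}$$

Equivalently, $-\log g$ is $L^\natural$-convex [18]. The class contains every mass function

$$\mu(y)\propto\exp\Big\{-\sum_iV_i(y_i)-\sum_{i<j}W_{ij}(y_i-y_j)\Big\}\tag{1.2}$$

with convex $V_i,W_{ij}:\mathbb Z\to\mathbb R\cup\{+\infty\}$. This covers independent binomial, Poisson and negative binomial counts (of size parameter at least one), ferromagnetic Ising models, and integer-valued random surfaces with convex interactions.

Zhang and Huang [20, Section 3.3], following [21], state a dimension-free sub-Gaussian inequality for Lipschitz functions under a strong form of (1.1). They regard that hypothesis as hard to check and prefer a sub-Gaussian assumption on the data. In fact, only point masses satisfy the hypothesis (see Section 3.3). Their discussion suggests a question: *for a midpoint log-concave count vector, what must be added to sub-Gaussianity of fixed-weight sums to control all Lipschitz functions?*

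Something must be added, since a Lipschitz function of $n$ fair bits can fluctuate by $n^{1/4}$ [15, Chapter 1]. We show that one further number, the sub-exponential norm of $Y_1+\dots+Y_n$ about its mean, is necessary and sufficient.

The discrete Prékopa–Leindler inequality that we use is due to Klartag and Lehec [13] and Halikias, Klartag and Slomka [10]. Transport and tail inequalities for log-concave laws on $\mathbb Z$ appear in [9, 16]. In high dimensions, Eldan and Shamir [8] treat Hamming-Lipschitz functions under a different notion of log-concavity on the cube. Chen and Wang [7] prove Poincaré and Brascamp–Lieb inequalities for ultra-log-concave laws. Their energy sums $n$ squared discrete differences, so it can be of order $n$ for a Euclidean 1-Lipschitz function. Bauerschmidt and Bodineau [2] turn a high-temperature spin system into a log-concave measure by Gaussian smoothing. We borrow that idea, but allow interactions of any strength.

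Section 2 states the results and gives applications. Section 3 contains the proofs and treats strong log-concavity. Section 4 concludes.

## 2. Concentration for dependent counts

### 2.1. Main results

Let $Y\sim\mu$ take values in $\mathbb Z^n$. Define the total, the centered total and its sub-exponential norm by

$$S(y)=\sum_{i=1}^ny_i,\qquad T(y)=S(y)-\mathrm ES(Y),\qquad K=\|T(Y)\|_{\psi_1}.$$

We omit the argument $\mu$ from $\sigma$, $v$ and $L_\alpha$. We exclude point masses, so that $0<K<\infty$ under (1.1) by Lemma 3.

**Theorem 1.** *[Sub-Gaussian constant of Lipschitz functions] Every midpoint log-concave distribution on $\mathbb Z^n$ satisfies*

$$c(\sigma^2+K)\le L_2^2\le C(\sigma^2+K).\tag{2.1}$$

*In particular, for every 1-Lipschitz $f$ and $r\ge0$,*

$$P(|f(Y)-\mathrm Ef(Y)|\ge r)\le2\exp\Big\{-\frac{cr^2}{\sigma^2+K}\Big\}.$$

The proof also identifies the worst Lipschitz function up to a constant. It is either linear or one of the two functions $\sqrt{(S-M)_\pm}$, where $M$ is a median of $S(Y)$.

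The upper bound combines Lemma 1(a) with the next theorem, whose proof does not use Lemma 1. Write $d(A,B)=\inf\{\|x-y\|_2:x\in A,\ y\in B\}$.

**Theorem 2.** *[Comparison with a log-concave density] Let $\mu$ be midpoint log-concave. Let $Z=Y+\sqrt K\,G$, where $G\sim N(0,I_n)$ is independent of $Y$. There is a probability measure $\nu$ with a log-concave density on $\mathbb R^n$ such that:*

*(i) For all Borel sets $U$ and Borel functions $\phi\ge0$,*

$$P(Z\in U)\le\sqrt2\,\nu(U),\qquad\int\phi\,d\nu\le\sqrt{2\,\mathrm E\phi(Z)^2}.\tag{2.2}$$

*(ii) For all $A,B\subset\mathbb Z^n$ of positive probability, there are Borel sets $A',B'\subset\mathbb R^n$ with $\nu(A')\ge\mu(A)/3$, $\nu(B')\ge\mu(B)/3$ and*

$$d(A,B)^2\le6\,d(A',B')^2+8K\log\frac8{\mu(A)\mu(B)}.\tag{2.3}$$

**Example 1.** *[The total matters even for convex functions]* Let $Y=0$ with probability $1/2$, and otherwise let $Y$ have independent Bernoulli$(n^{-1/2})$ coordinates. On $\{0,1\}^n$, the points $m_-$ and $m_+$ are the coordinatewise minimum $x\wedge y$ and maximum $x\vee y$. Product laws on the cube satisfy (1.1) with equality, and adding mass at $0$ preserves (1.1).

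Hoeffding's inequality and $n^{-1/2}|\sum_iw_i|\le\|w\|_2$ give $\sigma\le C$. However, $\|Y-\mathrm EY\|_2$ equals $1/2$ in the first case and is $(1+o_p(1))n^{1/4}$ in the second. Its fluctuations therefore have order $n^{1/4}\asymp\sqrt K$.

**Example 2.** *[Two weaker hypotheses do not suffice]* Every mass function on $\{0,1\}^n$ extends to a log-concave function on $\mathbb R^n$. For even $n$, take independent fair bits $Y_1,Y_3,\dots$. Let one further coin decide whether $Y_{2i}=Y_{2i-1}$ for all $i$ or $Y_{2i}=1-Y_{2i-1}$ for all $i$. Then $\sigma^2+K\le C\sqrt n$. The two cases have supports at distance $\sqrt{n/2}$, so $L_2^2\ge cn$.

Log-supermodularity alone also fails. For independent coordinates uniform on $\{0,k\}$, we have $\sigma^2+K\le C(k^2+k\sqrt n)$. Rescaling the case $k=1$ gives $L_2^2\ge ck^2\sqrt n$.

### 2.2. Applications: multiplier processes and penalized count regressions

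Let $\mu$ be midpoint log-concave and $0<\delta<1$. Sums whose weights depend on an estimator $\hat\theta\in\Theta$ are dominated by

$$\mathcal M=\sup_{\theta\in\Theta}\Big|\sum_{i=1}^nw_i(\theta)(Y_i-\mathrm EY_i)\Big|.$$

This is a Lipschitz function of $Y$ with constant $R=\sup_\theta\|w(\theta)\|_2$. By Theorem 1, with probability at least $1-\delta$,

$$|\mathcal M-\mathrm E\mathcal M|\le CR\sqrt{(\sigma^2+K)\log(2/\delta)}.\tag{2.4}$$

Example 1, with weights ranging over the unit ball, shows that $K$ cannot be removed.

Next suppose $Y\ge0$. Let $\mathbf X$ be a fixed design with rows $x_i^\top$, let $\mathcal B\subset\mathbb R^p$ be compact and convex, and let $\hat\beta(y)$ minimize over $\mathcal B$ the Elastic-net criterion

$$J_y(\beta)=\sum_{i=1}^nl(y_i,x_i^\top\beta)+\lambda_1\|\beta\|_1+\lambda_2\|\beta\|_2^2,\qquad\lambda_1,\lambda_2\ge0.$$

Assume $\partial_\eta^2l(y,\eta)\ge\kappa>0$ and $|\partial_y\partial_\eta l(y,\eta)|\le1$, for $y\ge0$ and $\eta$ in an interval containing all $x_i^\top\beta$ with $\beta\in\mathcal B$. On bounded intervals this holds for the Poisson loss $e^\eta-y\eta$ and the negative binomial loss $(\vartheta+y)\log(\vartheta+e^\eta)-y\eta$.

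We follow the Lipschitz argument used for least squares in [3]. Put $\beta=\hat\beta(y)$ and $\beta'=\hat\beta(y')$. Minimality and the two derivative bounds give

$$\kappa\|\mathbf X(\beta-\beta')\|_2^2\le J_y(\beta')-J_y(\beta)+J_{y'}(\beta)-J_{y'}(\beta')\le\|y-y'\|_2\,\|\mathbf X(\beta-\beta')\|_2.$$

For any fixed $\beta^*$, the prediction error $\mathcal E=n^{-1/2}\|\mathbf X(\hat\beta(Y)-\beta^*)\|_2$ is therefore Lipschitz with constant $1/(\kappa\sqrt n)$, although it need not be convex. With probability at least $1-\delta$,

$$|\mathcal E-\mathrm E\mathcal E|\le\frac C\kappa\sqrt{\frac{(\sigma^2+K)\log(2/\delta)}n}.\tag{2.5}$$

The responses may be dependent, and the regression model may be misspecified.

### 2.3. KLS-type concentration inequalities

Poisson and negative binomial counts have $\sigma=\infty$. For them the appropriate result uses only the covariance. Put $\Gamma(\mu)=\sup_f\mathrm{Var}_\mu f$, over 1-Lipschitz $f$.

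Let $\mu_h(y)\propto e^{hS(y)}\mu(y)$ be the law obtained by shifting the canonical intercept by $h$. Define a version of $\Gamma$ that is stable under small shifts:

$$\Gamma^*(\mu)=\inf\{\lambda>0:\ \mu_h\text{ exists and }\Gamma(\mu_h)\le\lambda\text{ for all }|h|\le1/\lambda\}.$$

**Theorem 3.** *[KLS inequality on the lattice] Every midpoint log-concave distribution on $\mathbb Z^n$ satisfies*

$$c\,(v+\mathrm E|T(Y)|)\le\Gamma(\mu)\le2L_1^2\le C(v+K),\tag{2.6}$$

*and*

$$\Gamma^*(\mu)\asymp v+K.\tag{2.7}$$

Thus (2.4) and (2.5) remain valid with $(v+K)\log^2(2/\delta)$ in place of $(\sigma^2+K)\log(2/\delta)$. All terms in (2.6) are comparable whenever $K\le C\,\mathrm E|T(Y)|$. For example, $n$ independent Poisson counts of mean $a\ge1$ have $\Gamma\asymp L_1^2\asymp a+\sqrt{na}$.

The upper bounds in Theorem 3 use Lemma 1(b). Using the published bound of Klartag [12] instead gives them with an extra factor $\log(n+1)$.

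## 3. Theoretical proofs

We use two elementary facts throughout. Jensen's inequality gives $\|\xi-\mathrm E\xi\|_{\psi_\alpha}\le2\|\xi\|_{\psi_\alpha}$. Also, since $m_+-m_-\in\{0,1\}^n$,

$$m_-+m_+=x+y,\qquad\|m_+-m_-\|_2^2=S(m_+)-S(m_-).\tag{3.1}$$

So the rounding error is measured by the total. Lemmas 2–5 are stated in Section 3.2.

### 3.1. Proofs of main results

**Proof of Theorem 2:** Put $t=1/K$, let $\mathbf 1=(1,\dots,1)^\top$, and write $T$ for $T(Y)$ inside expectations. Then $\mathrm Ee^{t|T|}\le2$ and $\mathrm Ee^{t|T|/2}\le\sqrt2$. Define

$$\Lambda(\theta)=\log\sum_y\mu(y)e^{\theta^\top y-t\|y\|_2^2/2}.$$

The density of $Z$ and the conditional law of $Y$ given $Z=z$ are

$$p(z)=\Big(\frac t{2\pi}\Big)^{n/2}e^{\Lambda(tz)-t\|z\|_2^2/2},\qquad P_z(y)\propto\mu(y)e^{-t\|y-z\|_2^2/2}.$$

(i) The density $p$ need not be log-concave. We average $\Lambda$ over one lattice period in the diagonal direction:

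$$q(z)=\Big(\frac t{2\pi}\Big)^{n/2}\exp\Big\{\int_{-1/2}^{1/2}\Lambda(tz+ts\mathbf 1)\,ds-\frac t2\|z\|_2^2\Big\}.$$

By Lemma 4,

$$\nabla^2\log q(z)=t^2\int_{-1/2}^{1/2}\nabla^2\Lambda(tz+ts\mathbf 1)\,ds-tI_n\preceq0,$$

so $q$ is log-concave.

We have $\Lambda(tz+ts\mathbf 1)-\Lambda(tz)=\log\mathrm E[e^{tsS(Y)}\mid Z=z]$. Since $\int_{-1/2}^{1/2}s\,ds=0$, we may center the total and obtain

$$\log\frac{q(z)}{p(z)}=\int_{-1/2}^{1/2}\log\mathrm E[e^{tsT}\mid Z=z]\,ds.$$

By Jensen's inequality, the integrand is at least $ts\,\mathrm E[T\mid Z=z]$, which integrates to zero. The integrand is also at most $\log\mathrm E[e^{t|T|/2}\mid Z=z]$. Hence

$$p(z)\le q(z)\le p(z)\,\mathrm E[e^{t|T|/2}\mid Z=z].\tag{3.2}$$

In particular, $1\le\int q\le\sqrt2$. Let $\nu$ have density $q/\int q$. The left side of (3.2) gives $P(Z\in U)\le\sqrt2\,\nu(U)$. The right side and the Cauchy–Schwarz inequality give

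$$\int\phi\,d\nu\le\mathrm E[\phi(Z)e^{t|T|/2}]\le\sqrt{2\,\mathrm E\phi(Z)^2}.$$

(ii) Let $D_\pm(z)=\mathrm E[e^{\pm tT/2}\mid Z=z]$, and set

$$A'=\Big\{z:P_z(A)\ge\frac{\mu(A)}{\sqrt8}D_-(z)\Big\},\qquad B'=\Big\{z:P_z(B)\ge\frac{\mu(B)}{\sqrt8}D_+(z)\Big\}.$$

Since $\mathrm ED_\pm(Z)\le\sqrt2$, we have $\mu(A)=\mathrm EP_Z(A)\le P(Z\in A')+\mu(A)/2$. Part (i) then gives $\nu(A')\ge\mu(A)/\sqrt8\ge\mu(A)/3$. The same argument applies to $B'$.

Fix $z\in A'$ and $z'\in B'$, and put $u=z'-z$. The parallelogram identity reads

$$\|x-z\|_2^2+\|y-z'\|_2^2=\tfrac12\|x+y-z-z'\|_2^2+\tfrac12\|y-x-u\|_2^2.$$

Apply it to $(x,y)$ and to $(m_-,m_+)$, which have the same sum. By (1.1),

$$P_z(x)P_{z'}(y)\le P_z(m_-)P_{z'}(m_+)\exp\Big\{\frac t4\big(\|m_+-m_--u\|_2^2-\|y-x-u\|_2^2\big)\Big\}.$$

The normalizing constants cancel because the same two conditional laws occur on both sides. Now use

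$$\|m_+-m_--u\|_2^2\le2\|m_+-m_-\|_2^2+2\|u\|_2^2,\qquad\|y-x-u\|_2^2\ge\tfrac12\|y-x\|_2^2-\|u\|_2^2.$$

Put $b=\frac t8d(A,B)^2-\frac{3t}4\|u\|_2^2$. Together with (3.1), these bounds give, for all $x,y\in\mathbb Z^n$,

$$e^b1_A(x)P_z(x)\cdot1_B(y)P_{z'}(y)\le e^{-tT(m_-)/2}P_z(m_-)\cdot e^{tT(m_+)/2}P_{z'}(m_+).$$

Lemma 2(b) yields $e^bP_z(A)P_{z'}(B)\le D_-(z)D_+(z')$. By the definitions of $A'$ and $B'$, it follows that $e^b\le8/(\mu(A)\mu(B))$. This is

$$d(A,B)^2\le6\|z-z'\|_2^2+8K\log\frac8{\mu(A)\mu(B)}.$$

Taking the infimum over $z$ and $z'$ proves (2.3). $\square$

**Proof of Theorem 1:** For the upper bound, assume $\sigma<\infty$ and put $a=\sigma+2\sqrt K$. Every unit vector $w$ satisfies $\|w^\top(Z-\mathrm EY)\|_{\psi_2}\le a$. Apply (2.2) to

$$\phi(z)=\exp\{(w^\top(z-\mathrm EY))^2/(2a^2)\}.$$

This gives $\int\phi\,d\nu\le2$, so $\sigma(\nu)\le2\sqrt2\,a$ after centering. Lemmas 1(a) and 5 imply

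$$d(A',B')^2\le Ca^2\log\frac{36}{\mu(A)\mu(B)}$$

for the sets in Theorem 2(ii). By (2.3),

$$d(A,B)^2\le C(\sigma^2+K)\log\frac4{\mu(A)\mu(B)}.$$

Another application of Lemma 5 gives $L_2^2\le C(\sigma^2+K)$.

The lower bound adapts the classical example on the cube and does not use (1.1). Clearly $\sigma\le L_2$. Let $M$ be a median of $S(Y)$ and put $f_\pm=\sqrt{(S-M)_\pm}$. For integer vectors,

$$|f_\pm(x)-f_\pm(y)|^2\le|S(x)-S(y)|\le\|x-y\|_1\le\|x-y\|_2^2,$$

so both functions are 1-Lipschitz on $\mathbb Z^n$. Each vanishes with probability at least $1/2$. Markov's inequality therefore gives $1/2\le2\exp\{-(\mathrm Ef_\pm)^2/L_2^2\}$, and hence

$$\|f_\pm(Y)\|_{\psi_2}\le L_2+\frac{\mathrm Ef_\pm}{\sqrt{\log2}}\le(1+\sqrt2)L_2.$$

Since $|S-M|=f_+^2+f_-^2$, we obtain $\|S(Y)-M\|_{\psi_1}\le12L_2^2$. Centering gives $K\le24L_2^2$. $\square$

**Proof of Theorem 3:** For a unit vector $w$, (2.2) gives

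$$\int|w^\top(z-\mathrm EY)|\,d\nu(z)\le\sqrt{2(v+K)}.$$

A real log-concave variable satisfies $\mathrm E\xi^2\le C(\mathrm E|\xi|)^2$ by Borell's lemma [5]. Thus $v(\nu)\le C(v+K)$. Lemmas 1(b) and 5, together with (2.3), yield

$$d(A,B)\le C\sqrt{v+K}\,\log\frac4{\mu(A)\mu(B)}.$$

Lemma 5 now gives $L_1^2\le C(v+K)$. The bound $\Gamma\le2L_1^2$ is the case $k=2$ of $\mathrm E|\xi|^k\le k!\,\|\xi\|_{\psi_1}^k$.

For the lower bound, $\Gamma\ge v$ is immediate. Since $P(f_\pm(Y)>0)\le1/2$, the Cauchy–Schwarz inequality gives $(\mathrm Ef_\pm)^2\le\frac12\mathrm Ef_\pm^2$. Hence every lattice law with finite second moments satisfies

$$\mathrm E|S(Y)-M|\le2\,\mathrm{Var}f_++2\,\mathrm{Var}f_-\le4\Gamma(\mu).\tag{3.3}$$

As $\mathrm E|T|\le2\,\mathrm E|S(Y)-M|$, this proves (2.6).

We turn to (2.7). If $|h|\le1/(2K)$, then $\mu_h$ exists and $\mu_h\le e^{|T|/(2K)}\mu$, because $\mathrm Ee^{hT}\ge1$. For 1-Lipschitz $f$, it follows that

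$$\mathrm{Var}_{\mu_h}f\le\sqrt{2\,\mathrm E(f(Y)-\mathrm Ef(Y))^4}\le7L_1^2.$$

Thus $\Gamma^*\le\max\{2K,7L_1^2\}\le C(v+K)$.

Conversely, let $\lambda$ be admissible in the definition of $\Gamma^*$. Then $v\le\lambda$. Let $M_h$ be a median of $S$ under $\mu_h$, and put $U=\{|S-M_0|\le16\lambda\}$. By (3.3), $\mu(U)\ge3/4$. For $|h|<1/\lambda$, (3.3) also gives

$$\Big|\frac d{dh}\mu_h(U)\Big|=\big|\mathrm E_{\mu_h}[(1_U-\mu_h(U))(S-M_h)]\big|\le4\lambda.$$

For $h=\pm1/(16\lambda)$ we therefore have

$$\frac12\le\mu_h(U)\le\frac e{\mathrm Ee^{h(S(Y)-M_0)}}.$$

Adding the two cases gives $\mathrm Ee^{|S(Y)-M_0|/(16\lambda)}\le4e<16$. By Jensen's inequality, $\|S(Y)-M_0\|_{\psi_1}\le64\lambda$, so $K\le128\lambda$. $\square$

### 3.2. Some lemmas

**Lemma 2.** *[Four functions theorems; [1] and Theorems 1.1–1.2 in [10]] Let $f_1,\dots,f_4:\mathbb Z^n\to[0,\infty)$ satisfy one of the following:*

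*(a) $f_1(x)f_2(y)\le f_3(x\wedge y)f_4(x\vee y)$ for all $x,y$;*

*(b) $f_1(x)f_2(y)\le f_3(m_-)f_4(m_+)$ for all $x,y$.*

*Then $(\sum f_1)(\sum f_2)\le(\sum f_3)(\sum f_4)$.*

**Lemma 3.** *[Basic properties] Let $g\not\equiv0$ be midpoint log-concave. Then $\log g$ is bounded above by an affine function, and*

$$g(x+k\mathbf 1)\,g(y)\le g((x\wedge y)+k\mathbf 1)\,g(x\vee y),\qquad x,y\in\mathbb Z^n,\ k\in\{0,1\}.\tag{3.4}$$

*If $g$ is a probability mass function other than a point mass, then $0<K<\infty$.*

**Proof:** The first two statements are the convex extensibility and translation submodularity of $L^\natural$-convex functions [18, Chapter 7].

For the last, apply Lemma 2(b) to the restrictions of $g$ to the hyperplanes where the $i$th coordinate equals $a$, $b$, $\lfloor(a+b)/2\rfloor$ and $\lceil(a+b)/2\rceil$. This shows that each marginal satisfies (1.1). It is thus a summable log-concave sequence supported on an interval, and has exponential tails. Hence $K<\infty$.

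If $x\ne y$ lie in the support, so do $x\wedge y$ and $x\vee y$, by (3.4). Their totals differ, so $K>0$. $\square$

The next lemma is the key step. In $\mathbb R^n$, the Brascamp–Lieb inequality [6] bounds the covariance of a $t$-strongly log-concave law by $I_n/t$. On the lattice this fails, as the uniform law on $\{0,\mathbf 1\}$ shows for large $n$. Averaging over a single scalar restores the bound with the same constant. Averaging a susceptibility over an external field is a familiar device in statistical mechanics, and the monotonicity argument below is Holley's criterion [11].

**Lemma 4.** *[Averaged Brascamp–Lieb inequality] Let $g\not\equiv0$ be midpoint log-concave and let $t>0$. For $\theta\in\mathbb R^n$, define the probability mass function*

$$\pi_\theta(y)=g(y)\exp\{\theta^\top y-t\|y\|_2^2/2-\Lambda(\theta)\},$$

*where $\Lambda(\theta)$ normalizes. Then, for every $\theta$,*

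$$\int_{-1/2}^{1/2}\mathrm{Cov}(\pi_{\theta+ts\mathbf 1})\,ds=\int_{-1/2}^{1/2}\nabla^2\Lambda(\theta+ts\mathbf 1)\,ds\preceq\frac1tI_n.\tag{3.5}$$

**Proof:** By Lemma 3, $\Lambda$ is finite and smooth. Its gradient and Hessian are the mean and covariance of $\pi_\theta$.

Fix $\theta\le\theta'$ coordinatewise and $k\in\{0,1\}$. Let $Q=\pi_{\theta'}$, and let $Q_k$ be the law of $\xi-k\mathbf 1$ for $\xi\sim\pi_{\theta+kt\mathbf 1}$. Expanding the square gives

$$Q_k(x)\propto g(x+k\mathbf 1)\exp\{\theta^\top x-t\|x\|_2^2/2\}.$$

We have $\|x\|_2^2+\|y\|_2^2=\|x\wedge y\|_2^2+\|x\vee y\|_2^2$ and $\theta^\top x+\theta'^\top y\le\theta^\top(x\wedge y)+\theta'^\top(x\vee y)$. With (3.4), these imply

$$Q_k(x)Q(y)\le Q_k(x\wedge y)Q(x\vee y).$$

Apply Lemma 2(a) to $(\phi Q_k,\,Q,\,Q_k,\,\phi Q)$, where $\phi(x)=1\{x_i\ge j\}$ and $j\in\mathbb Z$. It shows that the $i$th coordinate is stochastically smaller under $Q_k$ than under $Q$. Comparing means,

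$$\partial_i\Lambda(\theta+kt\mathbf 1)-k\le\partial_i\Lambda(\theta').\tag{3.6}$$

For $k=0$, (3.6) says that $\partial_i\Lambda$ is nondecreasing in every coordinate. The averaged Hessian $H$ in (3.5) therefore has nonnegative entries. For $k=1$ and $\theta'=\theta$, it bounds the row sums:

$$\sum_jH_{ij}=\frac1t\Big[\partial_i\Lambda\big(\theta+\tfrac t2\mathbf 1\big)-\partial_i\Lambda\big(\theta-\tfrac t2\mathbf 1\big)\Big]\le\frac1t.$$

Since $H$ is symmetric, $w^\top Hw\le\frac12\sum_{i,j}H_{ij}(w_i^2+w_j^2)\le\|w\|_2^2/t$. $\square$

The last lemma is standard (see Chapter 1 of [14]).

**Lemma 5.** *[Separation of sets] Let $\pi$ be a law on $\mathbb R^n$ with finite mean, and let $\alpha\in\{1,2\}$. Let $R_\alpha$ be the least constant such that*

$$d(A,B)\le R_\alpha\log^{1/\alpha}\frac4{\pi(A)\pi(B)}$$

*for all Borel sets of positive probability. Then $R_\alpha\asymp L_\alpha(\pi)$.*

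**Proof:** Take $f=d(\cdot,A)$. It vanishes on $A$ and is at least $d(A,B)$ on $B$. Markov's inequality gives

$$\mathrm E_\pi f\le L_\alpha(\pi)\log^{1/\alpha}\frac2{\pi(A)},\qquad d(A,B)-\mathrm E_\pi f\le L_\alpha(\pi)\log^{1/\alpha}\frac2{\pi(B)}.$$

Hence $R_\alpha\le2L_\alpha(\pi)$.

Conversely, let $f$ be 1-Lipschitz with median $M_f$. The sets $\{f\le M_f\}$ and $\{f\ge M_f+r\}$ are at distance at least $r$, and the same applies to $-f$. Thus $\pi(|f-M_f|\ge r)\le16e^{-(r/R_\alpha)^\alpha}$. Integrating and centering gives $L_\alpha(\pi)\le CR_\alpha$. $\square$

### 3.3. The strongly log-concave case

Condition (3.12) of [20] requires, for some $\gamma>0$ and all $x,y$,

$$\mu(x)\mu(y)\le e^{-\gamma\|x-y\|_2^2/4}\mu(m_-)\mu(m_+).\tag{3.7}$$

Only point masses satisfy it. Otherwise, choose distinct support points $x,y$ at minimal distance. Both $m_-$ and $m_+$ lie in the support. They are distinct, since a common value would be closer to $x$ than $y$ is. The rounded midpoints of the pair $(m_-,m_+)$ are $m_-$ and $m_+$ themselves, so (3.7) fails for that pair.

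We therefore call $\mu$ *$\gamma$-strongly midpoint log-concave* if $\mu(y)e^{\gamma\|y\|_2^2/2}$ satisfies (1.1). Equivalently,

$$\mu(x)\mu(y)\le\exp\Big\{-\frac\gamma4\big(\|x-y\|_2^2-\|m_+-m_-\|_2^2\big)\Big\}\mu(m_-)\mu(m_+).\tag{3.8}$$

Model (1.2) qualifies when each $V_i(k)-\gamma k^2/2$ is convex, whatever the convex interactions. For this class, Lemma 4 controls the total at most values of the intercept. The next result does not use Lemma 1.

**Proposition 1.** *[Concentration at most intercepts] Let $\mu$ be $\gamma$-strongly midpoint log-concave, let $0<\varepsilon<1$, and put $\rho=\min\{\gamma/4,\sqrt{\varepsilon\gamma/n}\}$. In every interval $I$ of length $\gamma$, all $h$ outside a set of Lebesgue measure at most $\varepsilon\gamma$ satisfy*

$$\mu_h(|f-M_f|\ge r)\le11e^{-\rho r^2}\tag{3.9}$$

*simultaneously for all 1-Lipschitz $f$ and all $r\ge0$. Here $M_f$ is a median of $f$ under $\mu_h$.*

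**Proof:** By Lemma 3, $F(h)=\log\mathrm Ee^{hS(Y)}$ is finite for all $h$. Each $\mu_h$ satisfies (3.8). The difference of squared norms there is nonnegative, so $\gamma/4$ may be lowered to $\rho$. By (3.1),

$$\mu_h(x)\mu_h(y)e^{\rho\|x-y\|_2^2}\le\mu_h(m_-)e^{-\rho S(m_-)}\cdot\mu_h(m_+)e^{\rho S(m_+)}.$$

As in Maurey's derivation of Gaussian concentration [17], Lemma 2(b) gives $\mu_h(A)\mu_h(B)e^{\rho d(A,B)^2}\le e^{\Delta(h)}$, where

$$\Delta(h)=F(h+\rho)+F(h-\rho)-2F(h)=\int_{-\rho}^\rho(\rho-|u|)F''(h+u)\,du\ge0.$$

Apply Lemma 4 with $t=\gamma$ and $g(y)=\mu(y)e^{\gamma\|y\|_2^2/2}$, so that $F(h)=\Lambda(h\mathbf 1)$. Testing (3.5) on $\mathbf 1$ shows that $F''$ has integral at most $n$ over any interval of length $\gamma$. Consequently,

$$\int_I\Delta(h)\,dh\le n\rho^2\le\varepsilon\gamma.$$

So $\Delta\le1$ outside a subset of $I$ of measure at most $\varepsilon\gamma$. For such $h$, take $A=\{f\le M_f\}$ and $B=\{f\ge M_f+r\}$, and then repeat with $-f$. This gives (3.9), since $4e<11$. $\square$

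For fixed $\varepsilon$ and $\gamma\le1$, the rate $\rho$ has optimal order. Indeed, if $\mu(y)\propto e^{-\gamma\|y\|_2^2/2}$, then every $\mu_h$ has independent coordinates of variance at least $c/\gamma$. The lower bound in Theorem 1 gives $L_2(\mu_h)^2\ge c(\gamma^{-1}+\sqrt{n/\gamma})$.

The exceptional set is also needed. The uniform law on $\{0,\mathbf 1\}$ satisfies (3.8) for every $\gamma$, and has $L_2^2\asymp n$.

## 4. Conclusions

For midpoint log-concave counts, fixed-weight sums and the total count determine the sub-Gaussian constant of Lipschitz functions up to a universal factor. The covariance and the total likewise determine the intercept-stable variance constant. Both upper bounds come from a comparison with a log-concave density, which rests on an averaged Brascamp–Lieb inequality. We have not determined whether $\Gamma(\mu)\le C(v+\mathrm E|T(Y)|)$ always holds. By (2.6), only laws with $K$ much larger than $\mathrm E|T(Y)|$ could violate it.

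## References

1. R. Ahlswede, D. E. Daykin, An inequality for the weights of two families of sets, their unions and intersections, *Z. Wahrsch. Verw. Gebiete*, **43** (1978), 183–185.
2. R. Bauerschmidt, T. Bodineau, A very simple proof of the LSI for high temperature spin systems, *J. Funct. Anal.*, **276** (2019), 2582–2588.
3. P. C. Bellec, A. B. Tsybakov, Bounds on the prediction error of penalized least squares estimators with convex penalty, in: *Modern problems of stochastic analysis and statistics*, Springer, 2017.
4. P. Bizeul, B. Klartag, J. Lehec, Presenting a proof of the Kannan–Lovász–Simonovits conjecture, arXiv:2610.05474.
5. C. Borell, Convex measures on locally convex spaces, *Ark. Mat.*, **12** (1974), 239–252.
6. H. J. Brascamp, E. H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation, *J. Funct. Anal.*, **22** (1976), 366–389.
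7. Z. Chen, S. Wang, High-dimensional ultra-log-concave distributions, arXiv:2609.23994.
8. R. Eldan, O. Shamir, Log concavity and concentration of Lipschitz functions on the Boolean hypercube, arXiv:2007.13108.
9. N. Gozlan, C. Roberto, P.-M. Samson, P. Tetali, Transport proofs of some discrete variants of the Prékopa–Leindler inequality, arXiv:1905.04038.
10. D. Halikias, B. Klartag, B. A. Slomka, Discrete variants of Brunn–Minkowski type inequalities, *Ann. Fac. Sci. Toulouse Math.*, **30** (2021), 267–279.
11. R. Holley, Remarks on the FKG inequalities, *Comm. Math. Phys.*, **36** (1974), 227–231.
12. B. Klartag, Logarithmic bounds for isoperimetry and slices of convex sets, *Ars Inven. Anal.*, 2023, Paper No. 4.
13. B. Klartag, J. Lehec, Poisson processes and a log-concave Bernstein theorem, *Stud. Math.*, **247** (2019), 85–107.
14. M. Ledoux, *The concentration of measure phenomenon*, Providence: American Mathematical Society, 2001.
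15. M. Ledoux, M. Talagrand, *Probability in Banach spaces*, Berlin: Springer, 1991.
16. A. Marsiglietti, J. Melbourne, Concentration inequalities for log-concave sequences, arXiv:2205.08293.
17. B. Maurey, Some deviation inequalities, *Geom. Funct. Anal.*, **1** (1991), 188–197.
18. K. Murota, *Discrete convex analysis*, Philadelphia: SIAM, 2003.
19. OpenAI, A dimension-free logarithmic Sobolev inequality for subgaussian log-concave measures, preprint, 23 September 2026, github.com/openai/math.
20. H. Zhang, H. Huang, Concentration for multiplier empirical processes with dependent weights, *AIMS Mathematics*, **8** (2023), 28738–28752.
21. H. Zhang, J. Jia, Elastic-net regularized high-dimensional negative binomial regression: consistency and weak signals detection, *Stat. Sinica*, **32** (2022), 181–207.
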